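\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Sequential Sub-committee Voting\\ and the Price of Local Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziz and Lee showed that justified representation can hold within every sub-committee (IW-JR) and across sub-committees (weak-SW-JR) at once. We ask what remains of the second guarantee when the sub-committees are elected one after another and the first is enforced. We give a deterministic rule that is worst-case optimal for every sequence of quotas. With $\kappa$ seats per round, the group size that ensures representation rises by a factor that tends to the harmonic number $H_\kappa$ as the number of rounds grows. We then show that randomisation removes this loss, provided the ballots are fixed in advance. With $n$ voters and $k$ seats in total, a weighted Nash lottery keeps the expected size of the largest unrepresented group that is cohesive in every round at most $n/(k+1)$. This is optimal even among rules that see all ballots and ignore IW-JR. For $\ell$ rounds of equal quota, a variant satisfies weak-SW-JR up to a factor $1+O(\log\ell/\sqrt{\ell})$ with high probability, and the error term is optimal up to the logarithm.
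\end{abstract}

\section{Introduction}

Many electorates fill several bodies, each from its own pool of candidates. Sub-committee voting (SCV), introduced by Aziz and Lee~\cite{AzLe17}, models this situation: $n$ voters elect $\ell$ sub-committees of sizes $k_1,\dots,k_\ell$, with $k$ seats in total. Under approval ballots, justified representation (JR)~\cite{ABC+17} then has a local and a global form. The local axiom, IW-JR, asks for JR in each sub-committee. The global axiom, weak-SW-JR, asks that any $n/k$ voters who agree on a candidate in every pool have a representative somewhere. Aziz and Lee proved that both can always be satisfied together.

Their algorithm settles the local claims in \emph{all} sub-committees before it spends a seat on a global claim. Often this cannot be done. A board that is renewed annually must fill this year's seats before next year's candidates are known. Aziz and Lee observe in their closing discussion that their axioms remain meaningful for such elections. We ask whether they remain compatible:
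\begin{quote}
\emph{If the sub-committees are elected one at a time and each must satisfy JR, how large a group can agree in every round and never be represented?}
\end{quote}

Either axiom alone is easy to satisfy sequentially. IW-JR concerns each round separately, and weak-SW-JR holds if every seat goes to a candidate with the most unrepresented supporters. The difficulty is that voters who already have a representative can unite in a later round. IW-JR then awards them seats that were needed for others.

This conflict does not arise with one seat per round, which is the usual model of perpetual voting~\cite{Lack20,BHP+21}. There IW-JR binds only when the electorate is unanimous, and Chandak, Goel and Peters~\cite{CGP24} showed that Sequential Phragm\'en satisfies a strengthening of weak-SW-JR online. The closest work that we know on local against global requirements is by Cembrano, Correa, Griesbach and Verdugo~\cite{CCGV25}. They apportion seats online among parties with changing vote shares, subject to quota in each election, and show that the best deterministic bound on the cumulative deviation is linear in the number of parties. In our problem the protected groups overlap and are not given beforehand. Do, Hervouin, Lang and Skowron~\cite{DHLS22} obtain a harmonic factor in a different online problem, namely extended justified representation (EJR) for a single committee whose candidates arrive one by one. Our deterministic lower bound is in the spirit of the shrinking-set adversary for cup games~\cite{DiSl87}, where randomisation is also known to help against inputs fixed in advance~\cite{BFK19}.

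\paragraph{Contributions}
Our first contribution is an exact solution for deterministic rules. A greedy rule is worst-case optimal for every number of voters and every sequence of quotas, and its guarantee is given by a simple recursion (Proposition~\ref{prop:exact}). If all quotas equal $\kappa$, the rule protects groups of size $H_\kappa\, n/k$, where $H_\kappa=1+\frac12+\dots+\frac1\kappa$. This factor is tight as $\ell\to\infty$. If instead $\ell$ is fixed and $\kappa\to\infty$, then asymptotically nothing can be guaranteed beyond what IW-JR already implies. For equal quotas we also find the exact trade-off between relaxing the two axioms. The best common factor is $e/(e-1)$ (Corollary~\ref{cor:price}).

Our second and main contribution is a randomised rule. It satisfies IW-JR with certainty. For arbitrary quotas and any ballots fixed in advance, the largest group that agrees in every round and is never represented has expected size at most $n/(k+1)$ (Proposition~\ref{prop:mean}). The maximum over groups is taken inside the expectation. No rule has a better guarantee, even if it sees the future and disregards IW-JR.

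Our third contribution is a high-probability version, for equal quotas and ballots fixed in advance. For $0<\eps\le1$, all such groups of size $(1+\eps)n/k$ are represented except with probability $4\ell e^{-\eps\sqrt\ell/8}$, whatever the quota and the numbers of voters and candidates (Proposition~\ref{prop:whp}). Already for quota $2$, the failure probability cannot tend to zero when $\eps=o(1/\sqrt\ell)$ (Proposition~\ref{prop:randlower}).

\section{Sequential Sub-committee Voting}

An instance consists of the following.
\begin{itemize}
\item A set $N=\{1,\dots,n\}$ of voters.
\item Disjoint candidate sets $C_1,\dots,C_\ell$.
\item Quotas $1\le k_j\le |C_j|$, with sum $k$.
\item For each candidate $c$, the set $N_c\subseteq N$ of voters who approve $c$.
\end{itemize}
An outcome is a set $W=W_1\cup\dots\cup W_\ell$ with $W_j\subseteq C_j$ and $|W_j|=k_j$. A voter is \emph{represented} once she approves an elected candidate.

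A \emph{sequential rule} knows $N$ and all quotas. In round $j$ it learns $C_j$ and the approvals on $C_j$, and it chooses $W_j$ irrevocably. It is \emph{online} if it uses neither $\ell$ nor the later quotas. Our lower bounds hold for all sequential rules.

\section{Justified Representation over Time}

A \emph{group} is a nonempty set of voters. A group $X$ is \emph{cohesive in round $j$} if $X\subseteq N_c$ for some $c\in C_j$. It is \emph{neglected} by $W$ if it is cohesive in every round and none of its members approves a candidate in $W$. Subgroups of a neglected group are neglected. We write $D=D(W)$ for the largest size of a neglected group, with $D=0$ if there is none.

\begin{definition}[$\beta$-IW-JR]
Let $\beta\ge1$. An outcome satisfies \emph{$\beta$-IW-JR} if, for each $j$, every group of size at least $\beta n/k_j$ that is cohesive in round $j$ has a member who approves a candidate in $W_j$.
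\end{definition}

\begin{definition}[$\gamma$-weak-SW-JR]
An outcome satisfies \emph{$\gamma$-weak-SW-JR} if $D<\gamma n/k$.
\end{definition}

The cases $\beta=1$ and $\gamma=1$ are IW-JR and weak-SW-JR as defined in~\cite{AzLe17}. Four voters suffice to show that no sequential rule satisfies both.

\begin{example}
Let $n=4$ and $k_1=k_2=2$, so that $n/k=1$. In round $1$ each voter approves only a candidate of her own. Say that voters $1$ and $2$ win. In round $2$ these two approve only a common candidate, while voters $3$ and $4$ again approve candidates of their own. IW-JR forces the common candidate, so voter $3$ or voter $4$ is neglected.
\end{example}

All our rules begin each round with the standard greedy procedure for JR~\cite{ABC+17,AzLe17}, which we call the \emph{local step}. Put $g_j=\lceil\beta n/k_j\rceil$ and start with $U=N$. While some $c\in C_j$ has $|N_c\cap U|\ge g_j$, elect the first such $c$ in a fixed order and delete $N_c$ from $U$. Let $U_j$ be the final set $U$, and let $p_j$ be the number of seats that remain in round $j$. We call these seats \emph{free}. Note that $U_j$ and $p_j$ do not depend on earlier rounds. For $0\le y\le n$ define
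\[
\phi_j(y)=k_j-\Big\lfloor\frac{n-y}{g_j}\Big\rfloor .
\]
This function is nondecreasing, and $\phi_j(y)\ge k_jy/n$.

\begin{lemma}\label{lem:local}
We have $p_j\ge\phi_j(|U_j|)\ge k_j|U_j|/n$. The outcome satisfies $\beta$-IW-JR however the free seats are filled.
\end{lemma}

\begin{proof}
Each candidate elected in the local step deletes at least $g_j$ voters, and $n-|U_j|$ voters are deleted in all. A group violating $\beta$-IW-JR in round $j$ would lie in $U_j$, and the local step would not have stopped.
\end{proof}

\section{The Exact Guarantee of Deterministic Rules}

Algorithm~\ref{alg:greedy} spends the free seats greedily on the set $R$ of voters who have never been represented. It is online and runs in polynomial time.

\begin{algorithm}[h]
\caption{The greedy rule, with parameter $\beta\ge1$.}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $R\leftarrow N$
\FOR{each round $j$}
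\STATE Run the local step and set $R\leftarrow R\cap U_j$.
\FOR{each of the $p_j$ free seats}
\STATE Elect an unelected $c\in C_j$ maximising $|N_c\cap R|$, and set $R\leftarrow R\setminus N_c$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

No deterministic rule has a better worst case. To prove this, we let the voters who have already been served form as many local claims as they can in each round.

\begin{proposition}\label{prop:exact}
Fix $n$, the quotas, $\beta\ge1$ and an integer $s\ge1$. Put $x_0=n$ and
\[
x_j=\max\Big\{0,\ \max_{y\in\{0,\dots,x_{j-1}\}}\big(y-s\,\phi_j(y)\big)\Big\}.
\]
If $x_\ell<s$, then Algorithm~\ref{alg:greedy} has $D<s$ on every instance. If $x_\ell\ge s$, then every deterministic sequential rule satisfying $\beta$-IW-JR has $D\ge s$ on some instance.
\end{proposition}

\begin{proof}
Suppose that Algorithm~\ref{alg:greedy} neglects a group $X$ of size $s$. Let $y_j$ be the size of $R$ after the local step of round $j$, and let $r_j$ be its size at the end of that round, with $r_0=n$. The common candidate of $X$ in round $j$ is never elected and always has at least $s$ supporters in $R$. Hence each free seat removes at least $s$ voters from $R$. As $y_j\le|U_j|$, Lemma~\ref{lem:local} gives
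\begin{equation}\label{eq:run}
s\le r_j\le y_j-s\,\phi_j(y_j),\qquad y_j\le r_{j-1}.
\end{equation}
By induction $r_j\le x_j$, and so $x_\ell\ge s$. This proves the first claim.

Now suppose that $x_\ell\ge s$. The sequence $(x_j)$ is nonincreasing, so every $x_j\ge s$. We construct the instance round by round, together with sets $N=R_0\supseteq R_1\supseteq\cdots$ such that $R_j$ consists of $x_j$ voters who are unrepresented after round $j$. In round $j$ choose $y\le x_{j-1}$ with $x_j=y-s\phi_j(y)$, and a set $Y_j\subseteq R_{j-1}$ of size $y$. Form $\lfloor(n-y)/g_j\rfloor$ disjoint parties of size $g_j$ in $N\setminus Y_j$. The set $C_j$ consists of
\begin{itemize}
\item for each party, a candidate approved by exactly that party;
\item for each $s$-subset of $Y_j$, a candidate approved by exactly that subset;
\item $k_j$ candidates whom nobody approves.
\end{itemize}
By $\beta$-IW-JR all party candidates are elected. The other $\phi_j(y)$ winners represent at most $s$ voters each. So at least $x_j$ voters of $Y_j$ remain unrepresented, and we choose $R_j$ among them. Any $s$ voters of $R_\ell$ lie in every $Y_j$, and therefore form a neglected group.
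\end{proof}

We next evaluate the guarantee when all quotas equal $\kappa$, so that $k=\kappa\ell$. The \emph{price of local representation} $\Gamma_\beta(\kappa,\ell)$ is the infimum, over deterministic sequential rules satisfying $\beta$-IW-JR, of the supremum of $kD/n$ over all electorates and instances with these quotas. Define
\[
P(u)=\kappa-\Big\lfloor\frac{\kappa(1-u)}{\beta}\Big\rfloor\quad(0<u\le1),
\qquad
G_\beta(\kappa)=\int_0^1\frac{\kappa}{P(u)}\,du .
\]
Set $P(u)=1$ for $u\le0$. Then $P$ is nondecreasing and takes values in $\{1,\dots,\kappa\}$.

\begin{proposition}\label{prop:price}
If all quotas equal $\kappa$, then Algorithm~\ref{alg:greedy} satisfies $\beta$-IW-JR and $G_\beta(\kappa)$-weak-SW-JR. Moreover,
\[
\frac{\ell}{\ell+\kappa}\,G_\beta(\kappa)\le\Gamma_\beta(\kappa,\ell)\le G_\beta(\kappa).
\]
\end{proposition}

\begin{proof}
Write $G=G_\beta(\kappa)$. For $y\ge1$ we have $\phi_j(y)\ge P(y/n)$, with equality when $\beta n/\kappa$ is an integer.

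Suppose that the algorithm neglects a group of size $s$. By \eqref{eq:run},
\[
\int_{r_j/n}^{y_j/n}\frac{\kappa}{P(u)}\,du\ \ge\ \frac{y_j-r_j}{n}\cdot\frac{\kappa}{P(y_j/n)}\ \ge\ \frac{s\kappa}{n}.
\]
These $\ell$ intervals lie in $[s/n,1]$ and have disjoint interiors. Hence $sk/n<G$.

For the lower bound, first let $\beta$ be rational. Given a rational $\alpha\in(0,1)$, define
\begin{equation}\label{eq:z}
z_0=1,\qquad z_j=z_{j-1}-\alpha P(z_{j-1}).
\end{equation}
We claim that
\begin{equation}\label{eq:criterion}
z_\ell\ge\alpha\quad\Longrightarrow\quad\Gamma_\beta(\kappa,\ell)\ge\alpha k.
\end{equation}
Indeed, choose $n$ so that $s=\alpha n$ and $\beta n/\kappa$ are integers. All $nz_j$ are then positive integers. Taking $y=nz_{j-1}$ in the recursion shows inductively that $x_j\ge nz_j$. So $x_\ell\ge s$, and Proposition~\ref{prop:exact} applies.

Now let $\alpha\le G/(\kappa(\ell+\kappa))$. Since $P$ is nondecreasing and at least $1$,
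\[
\int_{z_j}^{z_{j-1}}\frac{\kappa}{P(u)}\,du\le\alpha\kappa\,\frac{P(z_{j-1})}{P(z_j)}\le\alpha\kappa\big(1+P(z_{j-1})-P(z_j)\big).
\]
Summing over $j$ gives
\[
\int_{z_\ell}^1\frac{\kappa}{P(u)}\,du\le\alpha\kappa(\ell+\kappa-1)\le G-\alpha\kappa\le\int_\alpha^1\frac{\kappa}{P(u)}\,du .
\]
Thus $z_\ell\ge\alpha$. The bound follows from \eqref{eq:criterion} by letting $\alpha$ increase to $G/(\kappa(\ell+\kappa))$.

For irrational $\beta$, let rational $\beta'$ decrease to $\beta$. We have $\Gamma_\beta\ge\Gamma_{\beta'}$, because $\beta$-IW-JR implies $\beta'$-IW-JR. Also $G_{\beta'}(\kappa)\to G$ by dominated convergence.
\end{proof}

\begin{corollary}\label{cor:price}
For deterministic sequential rules and equal quotas, the following hold.
\begin{enumerate}
\item[(i)] $\Gamma_1(\kappa,\ell)\le H_\kappa$, and $\lim_{\ell\to\infty}\Gamma_1(\kappa,\ell)=H_\kappa$.
\item[(ii)] $\ell\big(1-(\kappa+1)^{-1/(\ell+1)}\big)\le\Gamma_1(\kappa,\ell)\le\ell$. In particular, $\lim_{\kappa\to\infty}\Gamma_1(\kappa,\ell)=\ell$.
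\item[(iii)] For $\beta>1$, $\ \sup_{\kappa,\ell}\Gamma_\beta(\kappa,\ell)=\beta\ln\frac{\beta}{\beta-1}$. The least $\beta$ for which $\beta$-IW-JR and $\beta$-weak-SW-JR can be guaranteed together for all $\kappa$ and $\ell$ is $e/(e-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $\beta=1$ we have $P(u)=\lceil\kappa u\rceil$ on $(0,1]$, so $G_1(\kappa)=H_\kappa$.

(ii) IW-JR alone gives $D<n/\kappa$, which is the upper bound. Take a rational $a\in(0,1)$ with $(1-a)^{\ell+1}(\kappa+1)\ge1$, and put $\alpha=a/\kappa$ in \eqref{eq:z}. While $z_{j-1}>0$, the inequality $P(u)\le\kappa u+1$ gives $\kappa z_j+1\ge(1-a)(\kappa z_{j-1}+1)$. By induction, for all $j\le\ell$,
\[
\kappa z_j+1\ge(1-a)^j(\kappa+1)\ge\frac1{1-a}\ge1+a .
\]
So $z_\ell\ge\alpha$, and \eqref{eq:criterion} gives $\Gamma_1(\kappa,\ell)\ge a\ell$.

(iii) The ratio $P(u)/\kappa$ exceeds $1-(1-u)/\beta$ by an amount between $0$ and $1/\kappa$. Hence $G_\beta(\kappa)$ is at most
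\[
\int_0^1\frac{du}{1-(1-u)/\beta}=\beta\ln\frac{\beta}{\beta-1},
\]
and converges to this value as $\kappa\to\infty$. The integral is decreasing in $\beta$, and equals $\beta$ at $\beta=e/(e-1)$. Now apply Proposition~\ref{prop:price}.
\end{proof}

\section{A Randomised Algorithm with the Optimal Expected Guarantee}

From now on $\beta=1$. The construction in Proposition~\ref{prop:exact} also defeats a randomised rule if the later ballots may depend on the earlier winners. We therefore assume that \emph{the instance is fixed in advance}, although the rule still sees it one round at a time.

The idea is as follows. By Lemma~\ref{lem:local}, each voter in $U_j$ brings $k_j/n$ free seats to round $j$. We would like the demand on these seats to be one unit per voter of $U_j$, whichever set $U_j$ turns out to be. So each voter starts with weight $1$ and stakes it in fair bets. If a lottery gives her a chance $h$ of representation, her weight becomes $0$ when she wins and is divided by $1-h$ when she loses. This is inverse probability weighting, as in survey sampling~\cite{HoTh52}.

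It remains to choose lotteries under which no cohesive group can keep losing. We use the Nash product lottery~\cite{BMS05}. For equal weights, the next lemma is its average fair share property, due to Aziz, Bogomolnaia and Moulin~\cite{ABM20}, and the weighted version follows by the same kind of first-order argument.

\begin{lemma}\label{lem:nash}
Let $R$ be a finite set with weights $w_i>0$ of sum $M$. Let $\mathcal B$ be a nonempty family of nonempty subsets of $R$. There is a random set $B\in\mathcal B$ whose marginals $h_i=\Pr[i\in B]$ satisfy
\begin{equation}\label{eq:nash}
\sum_{i\in X}\frac{h_i}{w_i}\ge\frac{|X|^2}{M}\qquad\text{for all }X\in\mathcal B .
\end{equation}
\end{lemma}

\begin{proof}
Let $R'=\bigcup\mathcal B$, and choose a distribution on $\mathcal B$ that maximises $\sum_{i\in R'}w_i\ln h_i$. Then $h_i>0$ on $R'$. The derivative towards the point mass on $X$ is nonpositive, so $\sum_{i\in X}w_i/h_i\le\sum_{i\in R'}w_i\le M$. By Cauchy--Schwarz, $|X|^2\le\big(\sum_{i\in X}h_i/w_i\big)\big(\sum_{i\in X}w_i/h_i\big)$.
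\end{proof}

Algorithm~\ref{alg:nash} has parameters $s\ge1$ and $\eta_1,\dots,\eta_\ell\ge0$, which are needed only in Section~\ref{sec:whp}. Its \emph{basic version} has $s=n$ and all $\eta_j=0$, and is online.

\begin{algorithm}[h]
\caption{The weighted Nash rule.}\label{alg:nash}
\begin{algorithmic}[1]
\STATE $R\leftarrow N$, and $q_i\leftarrow1$ for all $i\in N$
\FOR{each round $j$}
\STATE Run the local step and set $R\leftarrow R\cap U_j$.
\FOR{each of the $p_j$ free seats}
\STATE Put $w_i=1/(q_i+\eta_j)$ for $i\in R$.
\STATE Let $\mathcal B$ consist of the groups in $R$ of size at most $s$ that are cohesive in round $j$.
\IF{$\mathcal B$ is empty}
\STATE Elect any unelected candidate of $C_j$.
\ELSE
\STATE Draw $B\in\mathcal B$ from a lottery whose marginals $h_i$ satisfy \eqref{eq:nash}.
\STATE Elect some $c\in C_j$ with $B\subseteq N_c$, and set $R\leftarrow R\setminus N_c$.
\STATE Set $q_i\leftarrow q_i(1-h_i)$ for all $i\in R$.
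\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The candidate $c$ has not been elected before, because the voters in $B$ were unrepresented. A voter who stays in $R$ had $h_i<1$, so $q_i$ stays positive. By Lemma~\ref{lem:local}, every outcome satisfies IW-JR.

The sets $U_j$ and the numbers $p_j$ are not random. For each free seat $t$, let $M_t=\sum_{i\in R}w_i$ be the total weight just before it is filled.

\begin{lemma}\label{lem:fair}
For all parameter values, at any fixed stage of the algorithm and for any fixed $U\subseteq N$,
\[
\E\Big[\sum_{i\in R\cap U}1/q_i\Big]\le|U| .
\]
In particular, $\E[M_t]\le p_jn/k_j$ for every free seat $t$ of round $j$.
\end{lemma}

\begin{proof}
Let $Z_i=1/q_i$ if $i\in R$, and $Z_i=0$ otherwise. Initially $Z_i=1$. In a draw, conditionally on the past, a voter $i\in R$ stays in $R$ with probability at most $1-h_i$, and in that case $Z_i$ is divided by $1-h_i$. No other step increases $Z_i$. Thus $\E[Z_i]\le1$ at every stage, which gives the first claim. During the free seats of round $j$ we have $R\subseteq U_j$, so the second claim follows from Lemma~\ref{lem:local}.
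\end{proof}

\begin{proposition}\label{prop:mean}
On every fixed instance, with arbitrary quotas, the basic version of Algorithm~\ref{alg:nash} satisfies IW-JR with certainty and
\[
\E[D]\le\frac{n}{k+1}.
\]
For any quotas and any $n$ divisible by $k+1$, there is an instance on which every outcome has $D\ge n/(k+1)$.
\end{proposition}

\begin{proof}
If some $p_j=0$, then $U_j=\emptyset$ and $D=0$. So assume that all $p_j\ge1$. For a free seat $t$ of round $j$, put $a_t=k_j/p_j$. Add one further index $*$, with $a_*=1$ and with $M_*$ the final value of $\sum_{i\in R}1/q_i$. In this proof, sums over $t$ include $*$. By Lemma~\ref{lem:fair},
\begin{equation}\label{eq:a}
\sum_t a_t=k+1\qquad\text{and}\qquad\E[a_tM_t]\le n\ \text{ for all }t .
\end{equation}

Consider a run with $D\ge1$, and let $X$ be a neglected group of size $D$. Then $X\in\mathcal B$ at every free seat. The quantity $\sum_{i\in X}q_i$ starts at $D$. At free seat $t$ it falls by
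\[
\sum_{i\in X}q_ih_i=\sum_{i\in X}\frac{h_i}{w_i}\ge\frac{D^2}{M_t}.
\]
By Cauchy--Schwarz, its final value is at least $D^2/\sum_{i\in X}q_i^{-1}\ge D^2/M_*$. Therefore
\begin{equation}\label{eq:path}
D\sum_t\frac1{M_t}\le1 .
\end{equation}
Another application of Cauchy--Schwarz gives $(k+1)^2\le\big(\sum_ta_t^2M_t\big)\big(\sum_t1/M_t\big)$. Hence
\[
(k+1)^2D\le\sum_ta_t^2M_t .
\]
This inequality does not mention $X$, and it also holds when $D=0$. By \eqref{eq:a}, its right-hand side has expectation at most $n(k+1)$.

For the last claim, split the voters into $k+1$ equal parties. In every round, give each party one candidate approved by exactly that party. Some party receives no seat.
\end{proof}

\paragraph{Computation}
The basic version does not need an exact Nash optimum. Enlarging $B$ preserves \eqref{eq:nash}, so we may use a lottery over the sets $N_c\cap R$ with $c\in C_j$. The constraints \eqref{eq:nash} are linear in this lottery. For each $c$ and each size of $X\subseteq N_c\cap R$, the tightest one is found by sorting the numbers $h_i/w_i$. The ellipsoid method~\cite{GLS88} therefore finds a suitable rational lottery. To keep the numbers short, round each updated $q_i$ up to a multiple of $2^{-b}$. Lemma~\ref{lem:fair} still holds, and the right-hand side of \eqref{eq:path} grows by at most $k2^{-b}$. We obtain $\E[D]\le(1+k2^{-b})\,n/(k+1)$ in expected time polynomial in $b$ and the size of the instance.

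\section{Representation with High Probability}\label{sec:whp}

Proposition~\ref{prop:mean} and Markov's inequality give $\gamma$-weak-SW-JR with probability at least $1-1/\gamma$. To improve on this, we must prevent large swings in the total weight. The parameter $s$ limits the size of the set drawn. A positive $\eta_j$ makes each bet slightly unfavourable, by an amount that compensates for its variance. The next lemma makes this precise, using the exponential supermartingale method (see, e.g.,~\cite{Free75}).

\begin{lemma}\label{lem:tail}
Suppose that $\eta_1=\dots=\eta_{\ell-1}=\eta>0$. Fix $U\subseteq N$ and $a>0$, and let
\[
F=\sum_{i\in R\cap U}\frac1{q_i+\eta}.
\]
The probability that $F\ge|U|+a$ at some stage of the first $\ell-1$ rounds is at most $e^{-\eta a/(4s)}$.
\end{lemma}

\begin{proof}
Put $\lambda=\eta/(4s)$. We show that $e^{\lambda F}$ is a supermartingale. Only draws can increase $F$, so consider a draw and condition on the past. All sums below run over $R\cap U$ before the draw. Let $w_i'=1/(q_i(1-h_i)+\eta)$, and let $I_i$ be the indicator of $i\in B$. Direct calculation gives
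\begin{equation}\label{eq:drift}
w_i-(1-h_i)w_i'=\eta h_iw_iw_i'\ge0 .
\end{equation}
The new value of $F$ is at most $\sum(1-I_i)w_i'=F-\Delta+\Xi$, where
\[
\Delta=\eta\sum h_iw_iw_i',\qquad\Xi=\sum w_i'(h_i-I_i).
\]
Here $\Delta$ is determined by the past and $\E[\Xi]=0$. Since $|B|\le s$, we have $\sum h_i\le s$ and $\sum|h_i-I_i|\le2s$. In particular $\Xi\le s/\eta$, so $\lambda\Xi\le1$. By Cauchy--Schwarz, $\Xi^2\le2s\sum(w_i')^2|h_i-I_i|$. Taking expectations and using $(1-h_i)w_i'\le w_i$ from \eqref{eq:drift},
\[
\E[\Xi^2]\le4s\sum h_i(1-h_i)(w_i')^2\le4s\sum h_iw_iw_i'=\Delta/\lambda .
\]
As $e^x\le1+x+x^2$ for $x\le1$, it follows that $\E[e^{\lambda\Xi}]\le1+\lambda\Delta\le e^{\lambda\Delta}$, as required.

Initially $F\le|U|$. A nonnegative supermartingale reaches $e^{\lambda a}$ times its initial value with probability at most $e^{-\lambda a}$, which proves the lemma.
\end{proof}

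We use a positive $\eta_j$ in all rounds but the last. With high probability, this leaves every surviving group of size $s$ with some members whose $q_i$ is extremely small. In the last round we return to fair bets, which give those members overwhelming weight.

\begin{proposition}\label{prop:whp}
Let all quotas equal $\kappa$, and let $0<\eps\le1$. Run Algorithm~\ref{alg:nash} with
\[
s=\lceil(1+\eps)n/k\rceil,\qquad\eta_1=\dots=\eta_{\ell-1}=4/\sqrt\ell,\qquad\eta_\ell=0 .
\]
On every fixed instance, the outcome satisfies IW-JR with certainty, and it satisfies $(1+\eps)$-weak-SW-JR with probability at least $1-4\ell e^{-\eps\sqrt\ell/8}$.
\end{proposition}

\begin{proof}
Put $\eta=4/\sqrt\ell$ and $\tau=\eps\sqrt\ell/8$. The probability bound is trivial unless $\tau>1$, so we may assume that $\eps\ell\ge\eps^2\ell>64$. As before, we may assume that all $p_j\ge1$. Let $\mu=s\ell/(1+\eps)$. Then $s\ell/2\le\mu\le s\ell$ and $\mu\ge n/\kappa$. By Lemma~\ref{lem:local}, $|U_j|\le p_j\mu$.

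We first exclude two kinds of bad event. For each $j<\ell$, apply Lemma~\ref{lem:tail} with $U=U_j$ and $a=\eps p_j\mu/4\ge\eps s\ell/8$. Except with probability $(\ell-1)e^{-\tau}$,
\begin{equation}\label{eq:good1}
M_t\le(1+\eps/4)\,p_j\mu\qquad\text{for every $j<\ell$ and every free seat $t$ of round $j$.}
\end{equation}
Let $T$ be the set of free seats of round $\ell$. By Lemma~\ref{lem:fair}, $\E\big[\sum_{t\in T}M_t\big]\le p_\ell^2\mu\le p_\ell^2s\ell$. By Markov's inequality, except with probability $\ell e^{1-\tau}$,
\begin{equation}\label{eq:good2}
\sum_{t\in T}M_t<p_\ell^2\,s\,e^{\tau-1}.
\end{equation}
The exceptional probabilities sum to at most $4\ell e^{-\tau}$. It remains to show that \eqref{eq:good1} and \eqref{eq:good2} imply $D<s$, which is equivalent to $D<(1+\eps)n/k$.

Suppose that a group $X$ of size $s$ is neglected. Then $X$ and all its subgroups belong to $\mathcal B$ at every free seat. Let $\psi(q)=1-q+\eta\ln(1/q)$, so that $\psi(1)=0$. For $i\in X$, a draw before round $\ell$ raises $\psi(q_i)$ by
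\[
q_ih_i-\eta\ln(1-h_i)\ge(q_i+\eta)h_i=h_i/w_i .
\]
Write $\bar q_i$ for the value of $q_i$ after round $\ell-1$. By \eqref{eq:nash} and \eqref{eq:good1},
\[
\frac1s\sum_{i\in X}\psi(\bar q_i)\ge\frac{(\ell-1)s}{(1+\eps/4)\mu}
=\Big(1-\frac1\ell\Big)\frac{1+\eps}{1+\eps/4}
\ge1+\frac{3\eps}5-\frac2\ell\ge1+\frac\eps2 .
\]
Consequently $\frac1s\sum_{i\in X}\ln(1/\bar q_i)\ge\eps/(2\eta)=\tau$.

Number the members of $X$ so that $\bar q_1\le\dots\le\bar q_s$. Then
\[
\prod_{r=1}^s\frac{r}{\bar q_r}\ge s!\,e^{s\tau}\ge\big(se^{\tau-1}\big)^s,
\]
so $r/\bar q_r\ge se^{\tau-1}$ for some $r$. At the start of round $\ell$, the sum $q_1+\dots+q_r$ is at most $r\bar q_r$. Since $\eta_\ell=0$, inequality \eqref{eq:nash} shows that it falls by at least $r^2/M_t$ at each $t\in T$. It stays positive, and therefore
\[
\sum_{t\in T}\frac1{M_t}\le\frac{\bar q_r}{r}\le\frac{e^{1-\tau}}{s}.
\]
By Cauchy--Schwarz, $\sum_{t\in T}M_t\ge p_\ell^2se^{\tau-1}$. This contradicts \eqref{eq:good2}.
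\end{proof}

For large $\ell$, the choice $\eps=16\ln\ell/\sqrt\ell$ gives failure probability at most $4/\ell$. Up to the logarithm, this error term cannot be reduced.

\begin{proposition}\label{prop:randlower}
Let all quotas equal $2$, let $\ell$ be even, and let $0\le d\le\ell/4$ be an integer. For every randomised sequential rule that always satisfies IW-JR, there is a fixed instance on which it violates $\frac{\ell}{\ell-d}$-weak-SW-JR with probability at least $\frac12-O\big((d+1)/\sqrt\ell\big)$.
\end{proposition}

\begin{proof}
Let $n=2(\ell-d)$. Then $\frac{\ell}{\ell-d}\cdot\frac nk=1$, so one neglected voter is a violation. Choose a set $Q$ of $n/2$ voters uniformly at random. In each of the first $\ell/2$ rounds, every voter approves only a candidate of her own. In each later round the voters in $Q$ continue to do so, while the others approve only one common candidate.

The first $\ell/2$ rounds fill $\ell$ seats. They leave at least $\ell-2d$ voters unrepresented, and we let $S$ consist of the first $\ell-2d$ of these. The set $S$ is independent of $Q$. In each later round IW-JR forces the common candidate, so only $\ell/2$ seats remain for $Q$. Hence some voter is neglected whenever $V=|S\cap Q|$ exceeds $\ell/2$.

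Replacing $Q$ by its complement shows that $V$ is symmetric about $\ell/2-d$, so $\Pr[V\ge\ell/2-d]\ge1/2$. By Stirling's formula, for every $v$,
\[
\Pr[V=v]=\binom{\ell-2d}{v}\binom{\ell}{\ell-d-v}\Big/\binom{2\ell-2d}{\ell-d}=O(1/\sqrt\ell).
\]
Thus $\Pr[V>\ell/2]\ge\frac12-O((d+1)/\sqrt\ell)$. The failure probability is at least this large on average over $Q$, and hence for some fixed $Q$.
\end{proof}

\section{Discussion}

Electing sub-committees one at a time puts local and global representation in conflict. Deterministic rules pay a harmonic factor for this, whereas a lottery pays nothing in expectation as long as the ballots do not react to earlier results. Table~\ref{tab:summary} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Rules satisfying IW-JR & Bound on $kD/n$ & Tightness\\
\midrule
All ballots known~\cite{AzLe17} & $1$ & as $k\to\infty$\\
Sequential, deterministic & $\min\{H_\kappa,\ell\}$ & as $\ell\to\infty$, or as $\kappa\to\infty$\\
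Sequential, in expectation & $k/(k+1)$ & exact\\
Sequential, with high probability & $1+O(\log\ell/\sqrt\ell)$ & up to the logarithm\\
\bottomrule
\end{tabular}
\caption{Guarantees for $\ell$ rounds of quota $\kappa$. Each limit in the second row keeps the other parameter fixed. The last two rows assume ballots fixed in advance.}
\label{tab:summary}
\end{table}

The local guarantee can be strengthened at no cost. The $H_\kappa$ upper bound and Propositions~\ref{prop:mean} and~\ref{prop:whp} use only two facts about the local step. It is determined by the current round, and it leaves $p_j\ge k_j|U_j|/n$ seats, where $U_j$ is the set of voters whom it does not represent. The Method of Equal Shares without completion has both properties, because each voter has budget $k_j/n$, each winner costs $1$, and voters pay only for winners they approve. Its outcome satisfies EJR however it is completed~\cite{PeSk20}. These three bounds therefore also hold with EJR in every sub-committee.

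Our global guarantees concern the first representative of a group. We leave open whether a similar lottery can give larger groups proportionally many representatives across rounds. We also do not know whether the logarithm in the high-probability bound is needed.

\end{document}
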